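# The Cube-Root Threshold for Delayed Reciprocity in Large and Infinite Consensus Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider discrete-time averaging in finite or countably infinite networks where every agent has finitely many neighbors and cuts are balanced only over time windows. In window $k$, each agent gives total weight at most $\varepsilon_k$ to the others, and the cut-balance ratio is at most $1+\kappa_k$. Both sequences are non-increasing and at most $1/8$, and $\sum_k\varepsilon_k=\infty$. For windows of length at least two, put $\beta_k=\varepsilon_k+\kappa_k$, and suppose that $\inf_k\beta_k\exp(144\sum_{s<k}\varepsilon_s\beta_s^2)=0$. We prove that an infinite network then reaches consensus from all states that are constant at infinity if and only if its persistent graph has no finite component. The same graph condition decides whether all agents learn the mean of noisy initial opinions. In finite networks with connected persistent graph, the largest individual influence tends to zero as the network grows. The condition on the two sequences is necessary for each of these guarantees once $144$ is replaced by a smaller absolute constant. For exact balance over windows and $\varepsilon_k$ of order $k^{-\alpha}$, the critical exponent is $\alpha=1/3$, and it is already attained on a half-line.

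## 1 Introduction

Repeated averaging is a basic model of opinion formation and of multi-agent coordination [2, 3]. When the weights vary in time and may vanish, it is natural to look at the persistent graph, formed by the arcs of infinite total weight. Its connectivity decides consensus provided that the interactions are sufficiently balanced.

This was proved under instantaneous cut-balance and related conditions in [4, 6, 7], under arc-balance in [5], and for slowly diverging balance ratios in [8]. Martin and Hendrickx [9] and Xia, Shi, Meng, Cao and Johansson [1] showed that reciprocation may be delayed: balance over time windows is enough. The approximate reciprocity condition of [10] is weaker still. These results concern a fixed number $N$ of agents, and their constants deteriorate with $N$. For example, the convergence time in [1] contains the factor $(8N^2)^{\lfloor N/2\rfloor}$. They therefore leave open whether delayed reciprocity can replace instantaneous reciprocity in a large population.

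For large populations one also asks that no individual keep a fixed share of the final opinion. Golub and Jackson [11] studied this "wisdom of crowds" for constant weights. Time-varying interactions among infinitely many agents have been analyzed under instantaneous symmetry, for pairwise averaging [12, 13] and for a continuum of agents [14]. Symmetry conserves the sum of the opinions, and a delay of a single step destroys this conservation law.

In this paper we determine how much delay and imbalance a network of unrestricted size can tolerate. We assume that each agent has finitely many neighbors, and that the weights and the imbalance in each window obey small non-increasing bounds. We give one condition on these bounds under which the persistent graph decides both consensus and wisdom, and we prove that it is necessary up to an absolute constant.

Suppose, for instance, that balance over each window is exact and that the weights are bounded by a multiple of $k^{-\alpha}$, with $\alpha\le1$. Treating the delay as a summable perturbation would require $\alpha>1/2$. We show that $\alpha>1/3$ suffices, whereas for $\alpha<1/3$ a finite group can keep half of the influence over an infinite population.

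The proof starts from the comparison of products and sums across cuts in [1] and from the ordered Lyapunov functions of [4, 7], both of which we put in a form independent of $N$. We combine them with an $\ell^p$ estimate that absorbs a drift into the dissipation, in the spirit of Davies' method [15]. A related critical decay rate occurs for random walks with vanishing drift [16].

Section 2 gives the model and the three main theorems, which are proved in Sections 3, 4 and 5. Section 6 treats the half-line, and Section 7 concludes.

## 2 Problem Formulation and Main Results

### 2.1 Problem Formulation

Let the node set $\mathcal V$ be finite or countably infinite. Starting at a time $t_0\ge0$, the states evolve by
$$x_i(t+1)=\sum_{j\in\mathcal V}a_{ij}(t)x_j(t).\tag{1}$$
Two distinct agents $i,j$ are *neighbors* if $a_{ij}(t)+a_{ji}(t)>0$ for some $t$.

**Assumption 1.** Each $A(t)=[a_{ij}(t)]$ is nonnegative with row sums one, and each agent has finitely many neighbors.

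Write $\Phi(t,s)=A(t-1)\cdots A(s)$, with $\Phi(s,s)=I$. For a matrix $M$ and sets $S,T\subseteq\mathcal V$, put $M(S,T)=\sum_{i\in S,j\in T}M_{ij}$ and $\bar S=\mathcal V\setminus S$.

**Definition 1** [1, 5]. An arc $(j,i)$, $j\ne i$, is *persistent* if $\sum_ta_{ij}(t)=\infty$. These arcs form the *persistent graph* $\mathbb G_p$. Its components and connectedness are understood with directions ignored.

**Definition 2.** Let $\mathcal V$ be infinite. A vector *vanishes at infinity* if, for each $\delta>0$, only finitely many of its entries exceed $\delta$ in modulus.

- The network achieves *global consensus* if $\sup_i|x_i(t)-x_*|\to0$ for all $t_0$, all $x_*\in\mathbb R$, and all initial states such that $x(t_0)-x_*\mathbf 1$ vanishes at infinity.
- The network is *wise* if $\max_j\Phi_{ij}(t,t_0)\to0$ as $t\to\infty$, for all $i$ and $t_0$.

**Remark 1.** Some restriction on the initial state is unavoidable, since nearest-neighbor averaging on $\mathbb Z$ never reduces the oscillation of a step profile. Wisdom covers spatially extended random data. If the initial opinions are uncorrelated with mean $\mu$ and variance one, then $\mathbb E(x_i(t)-\mu)^2=\sum_j\Phi_{ij}(t,t_0)^2$. This tends to zero exactly when $\max_j\Phi_{ij}(t,t_0)$ does.

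When a finite network reaches consensus, the limit is $\sum_j\pi_jx_j(0)$ for a probability vector $\pi$. We call $\pi_j$ the *influence* of agent $j$.

### 2.2 Balance Condition

Fix an integer $L\ge1$ and non-increasing sequences $\varepsilon_k\in(0,1/8]$ and $\kappa_k\in[0,1/8]$, $k\ge0$, with $\sum_k\varepsilon_k=\infty$. Window $k$ consists of the times $kL,\dots,(k+1)L-1$. Let $F_k=[f_{ij}(k)]$ be the sum of the matrices $A(t)$ over window $k$.

**Assumption 2.** For every $k$, every $i\in\mathcal V$ and every finite $S\subseteq\mathcal V$,
$$\sum_{j\ne i}f_{ij}(k)\le\varepsilon_k,\qquad F_k(\bar S,S)\le(1+\kappa_k)F_k(S,\bar S).\tag{2}$$

The second inequality is Balance Condition II of [1], imposed on consecutive windows and with a ratio that depends on the window. No lower bound on the nonzero weights is assumed. Define
$$\beta_k=\begin{cases}\kappa_k,&L=1,\\ \kappa_k+\varepsilon_k,&L\ge2,\end{cases}\qquad E_k=\sum_{s=0}^{k-1}\varepsilon_s\beta_s^2.\tag{3}$$

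**Remark 2.** Suppose that $v$ gives weight $\varepsilon$ to $u$, and that $u$ returns the same weight one step later. Then $v$ moves by the fraction $\varepsilon$ of their initial difference, but $u$ moves only by the fraction $\varepsilon(1-\varepsilon)$. This is why $\varepsilon_k$ enters the bias $\beta_k$ when $L\ge2$.

### 2.3 Main Results

The sufficient condition is
$$\inf_k\ \beta_k\,e^{144E_k}=0.\tag{4}$$

**Theorem 1.** *Let $\mathcal V$ be infinite, and let Assumptions 1 and 2 and condition (4) hold.*

*(i) If $x(t_0)$ vanishes at infinity, then $x(t)$ converges uniformly. The limit is constant on each component of $\mathbb G_p$ and zero on each infinite component. Global consensus is achieved if and only if $\mathbb G_p$ has no finite component.*

*(ii) The network is wise if and only if $\mathbb G_p$ has no finite component.*

**Theorem 2.** *Let $|\mathcal V|=N$ with $2\le N<\infty$, let Assumptions 1 and 2 hold, and let $\mathbb G_p$ be connected.*

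*(i) Consensus is reached, and for all $k\ge0$ and $1<p\le2$,*
$$\max_j\pi_j\le e^6\Big(\frac1N+2\beta_k\Big)^{1/p}\exp\Big(\frac{72E_k}{p-1}\Big).\tag{5}$$
*Under (4), $\max_j\pi_j\to0$ as $N\to\infty$, uniformly over all such networks. If $\sup_kE_k<\infty$, then $\max_j\pi_j\le N^{-1+o(1)}$.*

*(ii) Let $\lambda_k$ be the second smallest eigenvalue of the Laplacian with edge weights $f_{ij}(k)+f_{ji}(k)$, and let $D(t)=\min_{\xi\in\mathbb R}\sum_i(x_i(t)-\xi)^2$. Then*
$$D(kL)\le\exp\Big(144E_k-\frac18\sum_{s<k}\lambda_s\Big)D(0).$$

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $L$, $\varepsilon_k$ and $\kappa_k$ be as in Section 2.2, and suppose that*
$$\inf_k\ \beta_k\,e^{cE_k}>0.\tag{6}$$

*(i) There are an infinite network satisfying Assumptions 1 and 2, with connected persistent graph, and a finite set $S_0$ such that*
$$\liminf_{t\to\infty}\sum_{j\in S_0}\Phi_{ij}(t,0)\ge\frac12\quad\text{for every }i.$$
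*This network does not achieve global consensus and is not wise.*

*(ii) For every $N\ge2$ there is an $N$-agent network satisfying Assumptions 1 and 2, with connected persistent graph, in which $\max_j\pi_j\ge1/(4|S_0|)$.*

When the bounds are prescribed only up to a constant factor, the criterion is exact.

**Corollary 1.** *Let $L\ge2$ and $\beta_k\to0$. For $C\ge1$, let $\mathcal N_C$ be the class of networks with connected persistent graph that satisfy Assumptions 1 and 2 with the bounds $\min\{C\varepsilon_k,1/8\}$ and $\min\{C\kappa_k,1/8\}$. The following are equivalent.*

*(a) For every $C$, all infinite networks in $\mathcal N_C$ achieve global consensus.*

*(b) For every $C$, all infinite networks in $\mathcal N_C$ are wise.*

*(c) For every $C$, $\max_j\pi_j\to0$ as $N\to\infty$, uniformly over the $N$-agent networks in $\mathcal N_C$.*

*(d) $\displaystyle\liminf_{k\to\infty}E_k/\ln(1/\beta_k)=0$.*

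*Proof.* For large $k$, the rescaling replaces $\beta_k$ by $C\beta_k$ and $E_k$ by $C^3E_k+O(1)$. So (d) gives (4) for every $C$, and the failure of (d) gives (6) for large $C$. Now apply Theorems 1–3. $\square$

**Remark 3.** Let $L\ge2$, $\kappa_k=0$ and $\varepsilon_k=\min\{1/8,a(k+1)^{-\alpha}\}$, with $a>0$ and $0\le\alpha\le1$. Then (4) holds for $\alpha>1/3$ and (6) holds for $\alpha<1/3$. At $\alpha=1/3$, (4) holds for small $a$ and (6) for large $a$. For $L=1$, constant $\varepsilon_k$ and $\kappa_k$ of order $k^{-\alpha}$, the critical exponent is $1/2$. A constant $\kappa_k>0$ always gives (6).

## 3 Proof of Theorem 1

We show that an opinion can spread at a fixed strength to at most about $e^{144E_k}$ agents by window $k$. We also show that a group much smaller than $1/\beta_k$ can never afterwards spread it to $1/\beta_k$ agents. Condition (4) allows the two facts to be combined.

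### 3.1 Key Lemmas

In this subsection $\mathcal V$ may be finite or infinite, and Assumptions 1 and 2 hold. Call a stochastic matrix $B=[b_{ij}]$ *$(\varepsilon,K)$-balanced* if its rows and columns have finite support, $b_{ii}\ge1-\varepsilon$ for all $i$, and $B(\bar S,S)\le KB(S,\bar S)$ for all finite $S$.

Put $B_k=[b_{ij}(k)]=\Phi((k+1)L,kL)$ and $y(k)=x(kL)$, so that $y(k+1)=B_ky(k)$.

**Lemma 1.** *The matrix $B_k$ is $(\varepsilon_k,1+6\beta_k)$-balanced, and $b_{ij}(k)\ge f_{ij}(k)/2$ for $i\ne j$.*

*Proof.* The case $L=1$ is immediate. Let $L\ge2$, and drop the index $k$ from $\varepsilon,\kappa,F,B$. Each entry of $B$ is a sum of weights of paths of length $L$. The product of the $a_{ii}(t)$ over any part of the window is at least $1-\varepsilon$. Hence $b_{ii}\ge1-\varepsilon$, and the paths with one jump give $b_{ij}\ge(1-\varepsilon)^2f_{ij}\ge f_{ij}/2$.

Taking $S=\{j\}$ in (2) gives $\sum_{i\ne j}f_{ij}\le(1+\kappa)\varepsilon$. In particular, each $A(t)$ has column sums at most $2$. For $t$ in the window, let $m_i(t)$ be the $i$-th column sum of $\Phi((k+1)L,t+1)$, and let $M<\infty$ be the supremum of these numbers. At the last time of the window $m_j=1$, and
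$$m_j(t-1)\le m_j(t)+M\sum_{i\ne j}a_{ij}(t).$$
Thus $M\le1+M(1+\kappa)\varepsilon$.

A path from $\bar S$ to $S$ contains a step from $\bar S$ to $S$. The paths that step from $i$ to $j$ at time $t$ have total weight $m_i(t)a_{ij}(t)$. Therefore
$$B(\bar S,S)\le MF(\bar S,S)\le\frac{1+\kappa}{(1-(1+\kappa)\varepsilon)(1-\varepsilon)^2}\,B(S,\bar S).$$
For $\varepsilon,\kappa\le1/8$, the factor is at most $(1+\kappa)/(1-(3+\kappa)\varepsilon)\le1+6(\kappa+\varepsilon)$. $\square$

Note that $1+6\beta_k\le3$. The next lemma shows that the growth of the $\ell^p$ norm is of second order in the imbalance.

**Lemma 2.** *Let $B$ be $(\varepsilon,1+\beta)$-balanced, with $\varepsilon\le1/2$ and $0\le\beta\le2$. For finitely supported $x$ and $1<p\le2$,*
$$\|Bx\|_p\le\exp\Big(\frac{2\varepsilon\beta^2}{p-1}\Big)\|x\|_p,\tag{7}$$
$$\|Bx\|_2^2\le(1+4\varepsilon\beta^2)\|x\|_2^2-\frac14\sum_{i,j}b_{ij}(x_i-x_j)^2.\tag{8}$$

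*Proof.* Put $g_i=|x_i|^p$, $m_{ij}=\max\{|x_i|,|x_j|\}$ and $d_{ij}=|x_i-x_j|$. Pairs with $d_{ij}=0$ contribute nothing to the estimates and are omitted from them. Since
$$(Bx)_i=(2b_{ii}-1)x_i+\sum_{j\ne i}2b_{ij}\frac{x_i+x_j}2$$
is a convex combination,
$$|(Bx)_i|^p-g_i\le\sum_{j}b_{ij}(g_j-g_i-J_{ij}),\qquad J_{ij}=g_i+g_j-2\Big|\frac{x_i+x_j}2\Big|^p.$$
The second derivative of $|u|^p$ is at least $p(p-1)m_{ij}^{p-2}$ for $0<|u|\le m_{ij}$. Hence $J_{ij}\ge p(p-1)m_{ij}^{p-2}d_{ij}^2/4$.

Integrating the balance inequality over the finite sets $\{i:g_i>\lambda\}$, $\lambda>0$, gives
$$\sum b_{ij}(g_j-g_i)_+\le(1+\beta)\sum b_{ij}(g_i-g_j)_+.$$
It follows that
$$\sum b_{ij}(g_j-g_i)\le\frac\beta2\sum b_{ij}|g_j-g_i|\le\frac{p\beta}2\sum b_{ij}m_{ij}^{p-1}d_{ij}.$$
Using $\frac\beta2md\le\frac{p-1}8d^2+\frac{\beta^2}{2(p-1)}m^2$, we obtain
$$\|Bx\|_p^p-\|x\|_p^p\le\frac{p\beta^2}{2(p-1)}\sum_{i\ne j}b_{ij}m_{ij}^p-\frac{p(p-1)}8\sum b_{ij}m_{ij}^{p-2}d_{ij}^2.$$
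The off-diagonal row sums of $B$ are at most $\varepsilon$, and its off-diagonal column sums are at most $3\varepsilon$. Since $m_{ij}^p\le g_i+g_j$, the first sum is at most $4\varepsilon\|x\|_p^p$. Both claims follow. $\square$

For finitely supported $x\ge0$, let $z_1(x)\ge z_2(x)\ge\cdots$ be its entries in decreasing order. For a nonnegative sequence $w$ with finite support in $\{r:1\le r\le|\mathcal V|\}$, put $V_w(x)=\sum_rw_rz_r(x)$.

**Lemma 3.** *Let $B$ be $(1/2,K)$-balanced with $K\ge1$, and let $w_r\ge Kw_{r+1}$ for all $r$. Let $x\ge0$ be finitely supported, and put $S_\lambda=\{i:x_i>\lambda\}$ and $r(\lambda)=|S_\lambda|$. Then*
$$V_w(Bx)\le V_w(x)-\int_0^{z_1(x)}\big(w_{r(\lambda)}-Kw_{r(\lambda)+1}\big)B(S_\lambda,\bar S_\lambda)\,d\lambda.$$

*Proof.* Number the agents so that $(Bx)_1\ge(Bx)_2\ge\cdots$. Let $S$ have $r\ge1$ elements, and let $T=\{1,\dots,r\}$. Since $b_{ii}\ge1/2$,
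$$B(S\setminus T,\bar S)\le\tfrac12|S\setminus T|=\tfrac12|T\setminus S|\le B(T\setminus S,\bar S).$$
Thus $B(S,\bar S)\le B(T,\bar S)$. As $B$ is stochastic,
$$B(\bar T,S)-B(T,\bar S)=B(\mathcal V,S)-r=B(\bar S,S)-B(S,\bar S)\le(K-1)B(T,\bar S).$$
Consequently,
$$\sum_iw_iB(\{i\},S)-\sum_{i\le r}w_i\le w_{r+1}B(\bar T,S)-w_rB(T,\bar S)\le-(w_r-Kw_{r+1})B(S,\bar S).$$
Take $S=S_\lambda$ and integrate over $\lambda$. The two terms on the left integrate to $V_w(Bx)$ and $V_w(x)$. $\square$

**Proposition 1.** *Let $y(k_0)\ge0$ be finitely supported, $k\ge k_0$ and $1<p\le2$. Let $R$ be a positive integer with $R\le|\mathcal V|$ and $R\beta_k\le1$. Then for all $l\ge k$,*
$$z_R(y(l))\le e^6R^{-1/p}\exp\Big(\frac{72E_k}{p-1}\Big)\|y(k_0)\|_p.$$

*Proof.* Take $w_r=(1+6\beta_k)^{1-r}\in[e^{-6},1]$ for $r\le R$, and $w_r=0$ otherwise. Since $\beta_l\le\beta_k$ for $l\ge k$, Lemmas 1 and 3 show that $V_w(y(l))$ is non-increasing from window $k$ on. By Hölder's inequality,
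$$e^{-6}R\,z_R(y(l))\le V_w(y(l))\le V_w(y(k))\le R^{1-1/p}\|y(k)\|_p.$$
Now apply (7) to $B_{k_0},\dots,B_{k-1}$. $\square$

### 3.2 Proof of Theorem 1 (i)

First let $y(k_0)\ge0$ be finitely supported with $\|y(k_0)\|_2\le1$. All later states lie in $[0,1]$. Fix $\delta\in(0,1/2)$.

*Step 1.* By (4) there are $k\ge k_0$ and $R$ with $R\beta_k\le1$ and $e^6R^{-1/2}e^{72E_k}\le\delta$. Indeed, take $R=\lfloor1/\beta_k\rfloor$ for a suitable large $k$, or any large $R$ if $\beta_k=0$. The choice does not depend on $y(k_0)$. By Proposition 1, fewer than $R$ entries of $y(l)$ exceed $\delta$, for every $l\ge k$.

*Step 2.* Apply Lemma 3 with $K=3$, $w_r=4^{R-r}$ for $r\le R$, and $w_r=0$ otherwise. Then $w_r-3w_{r+1}\ge1$ for $r\le R$, and $V_w(y(k))\le4^R$. Writing $S_\lambda(l)=\{i:y_i(l)>\lambda\}$ and summing over $l$, we get
$$\sum_{l\ge k}\int_\delta^\infty B_l\big(S_\lambda(l),\overline{S_\lambda(l)}\big)\,d\lambda\le4^R.$$
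The reverse flows are at most three times as large. With $u_i(l)=(y_i(l)-\delta)_+$, this gives
$$\sum_{l\ge k}\sum_{i,j}b_{ij}(l)\,|u_i(l)-u_j(l)|\le4^{R+1}.\tag{9}$$
By convexity, $u(l+1)\le B_lu(l)$. Hence
$$\sum_{l\ge k}\sum_i\big(u_i(l+1)-u_i(l)\big)_+\le4^{R+1}.\tag{10}$$
Since $u\ge0$, the total downward variation is at most $\|u(k)\|_1+4^{R+1}$. So $u(l)$ converges in $\ell^1$.

*Step 3.* We have $\|y(l)-u(l)\|_\infty\le\delta$, and $\delta$ is arbitrary. Thus $y(l)$ converges uniformly to some $y^*$, which vanishes at infinity.

If $(j,i)$ is persistent, then $\sum_lb_{ij}(l)=\infty$ by Lemma 1. So (9) gives $(y_i^*-\delta)_+=(y_j^*-\delta)_+$ for every $\delta$. Hence $y^*$ is constant on components, and therefore zero on the infinite ones.

If $L\ge2$, then (4) forces $\varepsilon_l\to0$, and a state moves by at most $\varepsilon_l$ within window $l$. So $x(t)\to y^*$ uniformly for every $L$.

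*Step 4.* A state that is finitely supported at time $t_0$ is still finitely supported at the start of the next window. By linearity, the convergence statement holds for all finitely supported initial states. It extends to states vanishing at infinity by uniform approximation, because $\Phi(t,t_0)$ does not increase the supremum norm. If there is no finite component, global consensus follows.

*(Necessity)* Let $S$ be a finite component. Only finitely many arcs enter $S$, and none of them is persistent. Choose $t_0$ with $\sum_{t\ge t_0}\sum_{i\in S,j\notin S}a_{ij}(t)\le1/2$, and start from the indicator of $S$. The minimum of the states in $S$ can decrease by at most this sum. Therefore
$$\sum_{j\in S}\Phi_{ij}(t,t_0)\ge\tfrac12\qquad(i\in S,\ t\ge t_0),\tag{11}$$
and global consensus fails. $\square$

### 3.3 Proof of Theorem 1 (ii)

*(Sufficiency)* Fix $k_0$ and $\delta\in(0,1/2)$, and take $k,R$ from Step 1. Let $y^j$ be the solution that starts at window $k_0$ from the indicator of $\{j\}$. Define
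$$Z_j=\{h:\ y^j_h(l)\ge2\delta\text{ for some }l\ge k_0\}.$$

We bound $|Z_j|$ independently of $j$. By (7), each $l\in[k_0,k]$ contributes at most $e^{144E_k}/(4\delta^2)$ agents. Fewer than $R$ agents have $y^j_h(k)>\delta$. For every other member of $Z_j$, the quantity $u_h$ rises from $0$ to at least $\delta$, and by (10) there are at most $4^{R+1}/\delta$ such agents. So $|Z_j|\le Q$ for a constant $Q$ that does not depend on $j$.

Suppose that $h\ne j$ first reaches the level $2\delta$ at window $l+1$. Then $y^j_{h'}(l)\ge2\delta$ for some $h'$ with $b_{hh'}(l)>0$, and $h'$ is within distance $L$ of $h$ in the neighbor graph. By induction, $Z_j$ lies within distance $QL$ of $j$.

By Assumption 1, a given agent $i$ therefore belongs to $Z_j$ for only finitely many $j$. For each of these, $y_i^j(l)\to0$ by part (i). Hence $\limsup_l\max_jy^j_i(l)\le2\delta$. Since $\delta$ is arbitrary, $\max_j\Phi_{ij}(lL,k_0L)\to0$.

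This settles the case $L=1$. For $L\ge2$, put $k_0=\lceil t_0/L\rceil$ and $l=\lfloor t/L\rfloor$. The column sums of $\Phi(k_0L,t_0)$ are at most $2^L$, so
$$\max_j\Phi_{ij}(t,t_0)\le\varepsilon_l+2^L\max_j\Phi_{ij}(lL,k_0L)\to0.$$

*(Necessity)* For a finite component $S$ and $i\in S$, inequality (11) gives $\max_j\Phi_{ij}(t,t_0)\ge1/(2|S|)$. $\square$

## 4 Proof of Theorem 2

### 4.1 Proof of Theorem 2 (i)

Consensus itself follows as in [1], but we include the short argument. Normalize the states to lie in $[0,1]$. Step 2 of Section 3.2 applies with $R=N$ and $\delta=0$, without using (4). So $y(l)$ converges, and the limits agree along persistent arcs. Since $\max_ix_i(t)$ and $\min_ix_i(t)$ are monotone, consensus follows.

Now let $x(0)$ be the indicator of $\{j\}$. Then $z_R(y(l))\to\pi_j$ for every $R\le N$. Take $R=\min\{N,\lfloor1/\beta_k\rfloor\}$, or $R=N$ if $\beta_k=0$. Then $1/R\le1/N+2\beta_k$, and Proposition 1 gives (5).

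Under (4), take $p=2$, let $N\to\infty$, and then take the infimum over $k$. If $E_k$ is bounded, then $\beta_k\to0$ because $\sum_k\varepsilon_k=\infty$. Letting $k\to\infty$ in (5) gives $\max_j\pi_j=O(N^{-1/p})$ for every $p\in(1,2]$. $\square$

### 4.2 Proof of Theorem 2 (ii)

Apply (8) to $y(k)$ minus its average. By Lemma 1 and the definition of $\lambda_k$,
$$\sum_{i,j}b_{ij}(k)\big(y_i(k)-y_j(k)\big)^2\ge\tfrac12\lambda_kD(kL).$$
Hence $D((k+1)L)\le(1+144\varepsilon_k\beta_k^2-\lambda_k/8)D(kL)$, and the claim follows by iteration. $\square$

## 5 Proof of Theorem 3

### 5.1 Technical Preliminaries

The construction uses two lemmas, which are proved in Appendices A and B.

**Lemma 4.** *Let $1\le\rho\le1+\beta_k$. Two agents $u,v$ can interact during window $k$, in accordance with (2), so that the net effect is*
$$x_v\mapsto x_v+a(x_u-x_v),\qquad x_u\mapsto x_u+\frac a\rho(x_v-x_u)$$
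*for some $a\in[\varepsilon_k/2,\varepsilon_k]$. For $\rho=1$ one can take $f_{uv}(k)=f_{vu}(k)=\varepsilon_k$.*

Such exchanges on disjoint pairs together still satisfy (2). To *sweep* an ordered list of agents with ratio $\rho$ means to perform them on the positions $(1,2),(3,4),\dots$ and $(2,3),(4,5),\dots$ in alternate windows, with $u$ the earlier agent of each pair.

**Lemma 5.** *There is an absolute constant $C_0\ge1$ such that the following holds. Let $q\ge2$ and $m=2^{q+3}$. Sweep a list of $3m$ agents with ratio $1+2^{-q}$ over consecutive windows that satisfy $\beta_k\ge2^{-q}$ and $\sum\varepsilon_k\ge C_04^q$. Then every row of the resulting stochastic matrix gives total weight at most $1/16$ to the last $2m$ agents.*

### 5.2 Proof of Theorem 3 (i)

Take $c=\ln2/(40C_0)$.

*Step 1: the stages.* By (6), $0<\beta_k\le1/4$. Say that window $k$ has *level* $q\ge2$ if $2^{-q}\le\beta_k<2^{1-q}$. The windows of one level are consecutive. Cut them greedily into *stages*, each with $\sum\varepsilon_k\in[C_04^q,2C_04^q]$. This leaves at most one remainder per level, with a smaller sum. Each stage or remainder contributes at most $8C_0$ to the sum in (3).

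Let $k$ be the first window of level $q$. By (6), $cE_k\ge q\ln2-O(1)$. So the number of stages completed before window $k$ is at least
$$\frac{E_k}{8C_0}-q\ge4q-O(1).$$
If infinitely many levels occur, this shows that there are infinitely many stages. Otherwise the same follows from $\sum_k\varepsilon_k=\infty$.

Number the stages $s=0,1,\dots$ and let $q_s$ be their levels. Then $q_s\le s/4+O(1)$. Choose $n_0$ so that $n_s=n_0+\lfloor s/4\rfloor$ is at least $q_s+3$ for all $s$.

*Step 2: the network.* Let $\mathcal V=\{1,2,\dots\}$, divided into blocks $\mathcal V_n=\{2^n,\dots,2^{n+1}-1\}$. In stage $s$, put $m=2^{q_s+3}$ and proceed as follows.

- For each $n>n_s$ with $n-s$ odd, split $\mathcal V_n\cup\mathcal V_{n+1}$ into lists, each made of $m$ agents of $\mathcal V_n$ followed by $2m$ agents of $\mathcal V_{n+1}$. Sweep each list as in Lemma 5.
- Sweep the *core* $\mathcal V_0\cup\dots\cup\mathcal V_{n_s}$ in its natural order, with ratio $1$.

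All other agents are idle, and they can lie only in $\mathcal V_{n_s+1}$. Outside the stages, everyone is idle.

Each agent belongs to the core from some stage on, so it has finitely many neighbors. In each stage, consecutive core agents give each other total weight at least $1$. Thus Assumptions 1 and 2 hold, and $\mathbb G_p$ is the bidirectional half-line.

*Step 3: the invariant.* Define $\eta_0=0$ and $\eta_{s+1}=\eta_s+\delta\,2^{-s}4^{n_s+1}$. The increments are $O(\delta2^{-s/2})$, so we can fix $\delta>0$ with $\eta_s\le1/2$ for all $s$. Let $S_0$ be the union of the blocks with $\delta\,16^{\lfloor n/2\rfloor}<1$, and let $x(0)$ be its indicator. We claim that at the beginning of stage $s$,
$$1-x_i\le\eta_s+\delta\,2^s\,16^{\lfloor(n-s)/2\rfloor}\qquad(i\in\mathcal V_n,\ n\ge0).\tag{12}$$

This is clear for $s=0$. Assume it for $s$. Let $n>n_s$ with $n-s$ odd, and put $g=\delta2^s16^{\lfloor(n-s)/2\rfloor}$. The bounds on $\mathcal V_n$ and $\mathcal V_{n+1}$ are $\eta_s+g$ and $\eta_s+16g$. By Lemma 5, both blocks satisfy $1-x_i\le\eta_s+2g$ after the stage. Since $n-s$ is odd, this gives (12) at $s+1$ for both blocks.

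The remaining agents lie in blocks $n\le n_s+1$ and interact only with one another. Throughout the stage they satisfy
$$1-x_i\le\eta_s+\delta2^s4^{n_s+1-s}=\eta_{s+1}.$$
This proves (12).

The last bound also shows that $x_i(t)\ge1/2$ once $i$ has joined the core. Since $x(0)$ vanishes at infinity, global consensus fails. Wisdom fails because $\max_j\Phi_{ij}(t,0)\ge1/(2|S_0|)$ for large $t$. $\square$

### 5.3 Proof of Theorem 3 (ii)

Let $\mathcal V_0,\dots,\mathcal V_{n^*}$ be the blocks contained in $\{1,\dots,N\}$. Together they hold at least $N/2$ agents. Start from the indicator of $S_0\cap\{1,\dots,N\}$, and run the stages with $n_s<n^*$ on these blocks only.

When $n^*-s$ is odd, the block $\mathcal V_{n^*}$ has no partner and stays idle. Its bound in (12) only increases in such a stage, so (12) remains valid. At the first $s$ with $n_s\ge n^*$, all agents in these blocks therefore have $x_i\ge1/2$.

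From then on, sweep $1,\dots,N$ with ratio $1$ forever. The persistent graph is a path and the average is conserved, so the consensus value is at least $1/4$. Hence the agents of $S_0$ have total influence at least $1/4$. $\square$

## 6 Discussions

The networks of Theorem 3 change their links from stage to stage. The following example shows that the exponent $1/3$ also occurs with fixed nearest-neighbor links, and that adding arc-balance does not improve it.

**Example 1.** Let $\mathcal V=\{0,1,\dots\}$, $L=2$ and $0\le\alpha\le1$. Epoch $n$ consists of the $2^n$ windows with $2^n\le k+1<2^{n+1}$, and it uses the weight $a_n=2^{-4-\alpha n}$. In window $k$, for each $r\equiv k\pmod2$, agent $r+1$ first gives weight $a_n$ to agent $r$. One step later, $r$ returns the same weight.

Assumption 2 holds with $\varepsilon_k=a_n$ and $\kappa_k=0$, and $\mathbb G_p$ is connected. Both balance conditions of [1] also hold, with sliding windows of length $4$ and ratio $2$. We show that *global consensus is achieved if and only if $\alpha\ge1/3$.*

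For $\alpha\ge1/3$, each epoch adds at most $2^{-12}$ to $E_k$ and multiplies $\beta_k$ by at most $2^{-1/3}$. So (4) holds, and Theorem 1 applies.

Now let $\alpha<1/3$. Within one epoch write $a=a_n$ and $u=a/2$. Define positive numbers $\Lambda,\sigma,\mu$ by
$$\sigma\mu=1+u,\qquad\Lambda\sigma=1+a(1-a)u,\qquad\Lambda\mu=1+(1-a)u.$$
Then $(1+u)\Lambda^2=1+u-a^2u+a(1-a)^2u^2\le1+u-a^3/4$. It follows that
$$\Lambda\le e^{-a^3/10},\qquad1\le\sigma\le2,\qquad e^{a/4}\le\mu\le e^{a/2}.$$

Let $g_k(r)=\mu^r$ if $r\equiv k\pmod2$, and $g_k(r)=\sigma\mu^r$ otherwise. By Remark 2, $B_kg_k=\Lambda g_{k+1}$ on every interacting pair. Only agent $0$ can be unpaired, and $g_k(0)\le2$. Hence
$$B_kg_k\le\Lambda g_{k+1}+2\cdot\mathbf 1.$$

Suppose that at the start of epoch $n$ we have $1-x_r\le\eta_n$ for all $r\le R_n$, with all states in $[0,1]$. Then $1-x_r\le\eta_n+\mu^{-R_n}g_k(r)$ for all $r$. At the end of the epoch,
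$$1-x_r\le\eta_n+2^{n+1}\mu^{-R_n}+2\Lambda^{2^n}\mu^{r-R_n}.$$

Put $R_{n+1}=R_n+2^na_n^2/10$ and $P_n=2^na_n^3=2^{(1-3\alpha)n-12}$. Assume that $R_n\ge2^na_n^2/20$. The same inequality then holds at $n+1$, and we may take
$$\eta_{n+1}=\eta_n+2^{n+1}e^{-P_n/80}+2e^{-P_n/20}.$$
These increments are summable. Start at a late epoch $n_1$ from the indicator of $\{r\le R_{n_1}\}$, with $R_{n_1}=2^{n_1}a_{n_1}^2/20$ and $\eta_{n_1}=0$. At the start of every later epoch $n$, we have $x_r\ge1/2$ for all $r\le R_n$, and $R_n\to\infty$. So global consensus fails. $\square$

The critical exponent also gives a polynomial rate in finite networks. Let $\kappa_k=0$ and $\varepsilon_k=(k+1)^{-1/3}/8$. Suppose that, for a fixed $\theta>0$, the arcs with $f_{ij}(k)\ge\theta\varepsilon_k$ form a connected graph in every window. Then $\lambda_k\ge\theta\varepsilon_k/N^2$. By Theorem 2 (ii), the spread of the initial states is halved within $O(N^3\log^{3/2}N)$ windows, although the weights are chosen without knowledge of $N$.

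## 7 Conclusions

We have considered networks of unrestricted size in which each agent has finitely many neighbors, and in which the weights and imbalances over windows obey small non-increasing bounds. Whether the persistent graph is guaranteed to decide consensus and wisdom depends on how $\sum_{s<k}\varepsilon_s\beta_s^2$ compares with $\ln(1/\beta_k)$. For exact but delayed reciprocity, the transition occurs at weights of order $k^{-1/3}$. The criterion is exact up to an absolute constant, whose optimal value we have not determined. Bounds that are not monotone, or that depend on the agent, remain to be studied.

## Appendix

### A. Proof of Lemma 4

For $L=1$, take $a_{vu}=\varepsilon_k$ and $a_{uv}=\varepsilon_k/\rho$.

For $L\ge2$, choose $s\in[0,\varepsilon_k]$ and $\kappa\in[0,\kappa_k]$. In the first step, $v$ gives weight $s$ to $u$. In the second step, $v$ gives weight $\varepsilon_k-s$ to $u$, and $u$ gives weight $\varepsilon_k/(1+\kappa)$ to $v$. Both are then idle, so (2) holds.

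Agent $v$ moves by the fraction $a=\varepsilon_k-s(\varepsilon_k-s)\in[\varepsilon_k/2,\varepsilon_k]$ of the initial difference. Agent $u$ moves by the fraction $(1-s)\varepsilon_k/(1+\kappa)$. The ratio of these fractions equals $1$ at $(s,\kappa)=(0,0)$. At $(s,\kappa)=(\varepsilon_k,\kappa_k)$ it equals $(1+\kappa_k)/(1-\varepsilon_k)\ge1+\beta_k$. By continuity it takes the value $\rho$. $\square$

### B. Proof of Lemma 5

Let $\rho=1+2^{-q}$, and let $\nu$ be the probability vector on $\{1,\dots,3m\}$ with $\nu_r$ proportional to $\rho^{-r}$. Since $2^8\le\rho^m\le e^8$, we have $\nu_r\ge e^{-24}/(3m)$ and $\sum_{r>m}\nu_r\le2^{-8}$.

Start from the indicator of the last $2m$ positions. Every exchange preserves the $\nu$-mean, which is at most $2^{-8}$. So it suffices to show that the final oscillation $\Omega=\max_rx_r-\min_rx_r$ is at most $1/32$.

An exchange on $(r,r+1)$ multiplies $d_r=x_{r+1}-x_r$ by a number in $[0,1-a]$. It therefore lowers the $\nu$-variance by at least
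$$\frac{\nu_r\nu_{r+1}}{\nu_r+\nu_{r+1}}\,a\,d_r^2\ge c_1\frac{\varepsilon_k}m\,d_r^2,$$
where $c_1>0$ is an absolute constant.

Consider windows $k$ and $k+1$. Let $d_r$ and $d_r'$ be the differences at their beginnings, with $d_0=d_{3m}=0$. Let $\Sigma$ be the sum of $d_r^2$ over the pairs used in the first window and of $(d_r')^2$ over the pairs used in the second. A pair of the second window satisfies $|d_r|\le|d_r'|+|d_{r-1}|+|d_{r+1}|$, so $\sum_rd_r^2\le7\Sigma$. The oscillation never increases, so $\Omega^2\le3m\sum_rd_r^2\le21m\Sigma$. The two windows thus lower the variance by at least $c_1\varepsilon_{k+1}\Omega^2/(21m^2)$.

Sum this over disjoint consecutive pairs of windows. The initial variance is at most $1$ and $\varepsilon_k$ is non-increasing, so
$$\frac{c_1\Omega^2}{42m^2}\Big(C_04^q-\frac18\Big)\le1.$$
Since $m^2=64\cdot4^q$, a large absolute constant $C_0$ gives $\Omega\le1/32$. $\square$
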